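\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bi}{\bar{\iota}}
\DeclareMathOperator{\LL}{LL}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\allowdisplaybreaks[1]

\begin{document}
\title{Online Change Rate Estimation under Every Crawling Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crawler must learn how often a web page changes from one bit per visit: whether the page differs from its previous copy. Avrachenkov, Patil and Thoppe \cite{APT20} gave online estimators with expected error $O(k^{-1/2})$ after $k$ visits, provided the visits form a Poisson process of known, constant rate.

We remove this assumption. The intervals between visits may be arbitrarily short, arbitrarily long, and chosen from past observations. We give an estimator that stores ten numbers, takes constant time per visit, and converges almost surely whenever any estimator does, apart from countably many change rates. Its error is then $O(J_k^{-1/2}(\log\log J_k)^{3/2})$, where $J_k$ is the Fisher information collected so far. This is optimal up to the iterated logarithm. Under a mild growth condition on the intervals, the estimator is also asymptotically efficient. For Poisson visits, we find its exact expected error to first order; it is strictly smaller than that of the LLN estimator of \cite{APT20} for all parameter values.
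\end{abstract}

\section{Introduction}
A search engine answers queries from a cache, and its crawler has limited bandwidth with which to keep that cache current. Azar et al.\ \cite{Azar} showed how to divide this bandwidth when the change rates of the pages are known. In practice the rates are inferred from the visits themselves, and the visits are in turn planned from the inferred rates. An estimator therefore has to be cheap to update, and it has to work on a schedule that it does not control.

Cho and Garcia-Molina \cite{Cho} proposed the maximum likelihood estimator (MLE). Upadhyay et al.\ \cite{Upadhyay} proposed a moment matching (MM) estimator; for schedules fixed in advance, they bounded its error and determined when the rate is identifiable. Both estimators keep the whole history. Avrachenkov, Patil and Thoppe \cite{APT20} introduced two online estimators, based on the law of large numbers (LLN) and on stochastic approximation (SA), and later a third with momentum \cite{APT22}. Their best proved rate is $O(k^{-1/2})$ in expectation. All three estimators rely on Poisson visits at a constant rate.

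A related line of work studies recursive estimation from binary or saturated observations under feedback \cite{ZG22,ZG23,PF26}. It obtains efficient estimators of vector parameters when the regressors are bounded. In crawling, the intervals need not be bounded, and this changes the problem. The information in a long interval depends exponentially on the unknown rate, so even a slightly wrong estimate can misjudge it by an arbitrarily large factor.

Our contributions are as follows. First, we construct an online estimator whose error is of the order of the inverse square root of the Fisher information, up to iterated logarithms, for every adaptive schedule. The bound has a finite-time form with an absolute constant, which the MLE does not satisfy. Second, we refine this estimator so that it keeps the universal rate and is also efficient. Third, we show that no estimator, online or offline, can essentially improve on our condition for convergence, or on our rate by more than the iterated logarithm.

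Section~\ref{sec:setup} gives the model, the update rules and a summary of the results. Section~\ref{sec:main} contains the theorems, their proofs and a comparison with earlier estimators. Section~\ref{sec:ex} works out some schedules, and Section~\ref{sec:conc} lists what remains open.

\section{Setup, Goal, and Key Contributions}\label{sec:setup}

\noindent\textbf{Setup}: A page changes at the points of a Poisson process of unknown rate $\Delta>0$. It is crawled at times $0=t_0<t_1<\cdots$. Let $\tau_k=t_k-t_{k-1}$, and let $I_k$ indicate a change in $(t_{k-1},t_k]$. Our estimators also draw iid standard exponential variables $E_1,E_2,\dots$, independent of the page.

A \emph{schedule} is any rule that gives $\tau_k\in(0,\infty)$ as a measurable function of $(I_j,E_j)_{j<k}$ and a random seed. The seed is independent of the page and of $\{E_k\}$, and it may contain the histories of other pages. Let $\cF_k$ be generated by the seed and $(I_j,E_j)_{j\le k}$. For $x>0$, put
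\[
q_k(x)=e^{-x\tau_k},\qquad p_k(x)=1-q_k(x),\qquad g_k(x)=\frac{\tau_k}{p_k(x)},\qquad \iota_k(x)=\frac{\tau_k^2\,q_k(x)}{p_k(x)}.
\]
An omitted argument is always $\Delta$. Thus $\P(I_k=1\mid\cF_{k-1})=p_k$. The likelihood of crawl $k$ is $f_k(x)=p_k(x)^{I_k}q_k(x)^{1-I_k}$, its score is $s_k(x)=g_k(x)(I_k-p_k(x))$, and its Fisher information is $\iota_k(x)$. Define
\[
J_k=\sum_{j\le k}\iota_j,\qquad V_k=\sum_{j\le k}p_jq_j,\qquad S_k=\sum_{j\le k}s_j,\qquad \LL(x)=\log\log(16+x).
\]
Since $J_k\ge V_k/\Delta^2$, the information diverges on the event $\{V_\infty=\infty\}$.

\medskip\noindent\textbf{Goal}: Estimate $\Delta$ as accurately as the schedule allows, storing a fixed number of reals and using a fixed number of elementary operations per crawl.

\medskip\noindent\textbf{Key Contributions}: We propose two estimators; the second is built on the first. Fix any $\delta\in(0,1)$ and let $L(x)=4\log(8x/\delta)$ for $x\ge1$. Note that $L(x)>8$.

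\begin{itemize}
\item \emph{Staircase Estimator}: It keeps a \emph{floor} $a$ and a \emph{step} $h$, initially $0$ and $1/4$. It works in rounds, each consisting of sequential tests. The tests are numbered $m=1,2,\dots$ across all rounds. A round starts by setting $c=a+2h$ and $w=3h$.
\begin{enumerate}[(a)]
\item \emph{Test $m$, at the point $c$.} Start from $A=B=1$. At crawl $k$, multiply $A$ by $f_k(c)/f_k(c-h)$ and $B$ by $f_k(c)/f_k(c+h)$, and apply (b). Stop once $\max\{A,B\}\ge e^{L(m)}$. If $A\ge e^{L(m)}$, the verdict is \emph{up}, which asserts $\Delta>c-h$. Otherwise it is \emph{down}, which asserts $\Delta<c+h$.

\item \emph{Long crawls.} Call crawl $k$ \emph{long} if $h\tau_k\ge1$. For a long crawl only, set
\begin{align*}
a&\leftarrow\max\{a,\xi_k\}, & \xi_k&=(E_k-L(m))/\tau_k, &&\text{if } I_k=1,\\
w&\leftarrow\min\{w,R_k/\tau_k\}, & R_k&=4L(m+\log_2\tau_k), &&\text{if } I_k=0.
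\end{align*}
The first update is a \emph{probe} and asserts $\xi_k\le\Delta$. The second is a \emph{shortcut} and asserts $\Delta\le a+R_k/\tau_k$.

\item \emph{Moving.} After \emph{up} go to $c+h$, and after \emph{down} go to $c-h$, until the verdict changes. A point $c\le h$ receives the verdict \emph{up} at once; this uses no crawl and is not counted as a test.

\item \emph{End of the round.} When the verdict changes, there is a point $u$ with \emph{up} at $u$ and \emph{down} at $u+h$. If $a<u+2h$, set $a\leftarrow\max\{a,u-h\}$ and then $h\leftarrow w/4$. Otherwise \emph{reset}: set $a\leftarrow(u-h)^+$ and then $h\leftarrow3h/4$.
\end{enumerate}
The estimate $a_k$ is the floor after crawl $k$ has been fully processed. We write $m_k$ and $h_k$ for the test number and step in force during crawl $k$; both are $\cF_{k-1}$-measurable.

\item \emph{Scoring Estimator}: Let $H_0=1$, $y_0=0$ and $z_k=\max\{a_{k-1},1/m_k\}$. For $k\ge1$,
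\begin{equation}\label{e:score}
H_k=H_{k-1}+\iota_k(z_k),\qquad y_k=y_{k-1}+\frac{s_k(z_k)+\iota_k(z_k)(z_k-y_{k-1})}{H_k}.
\end{equation}
The estimate is $x_k=\max\{y_k,\ a_k-\LL(H_k)/\sqrt{H_k},\ 0\}$.
\end{itemize}

Together they store $a,h,c,w,m,A,B,H,y$ and the last verdict. Our main results are the following.
\begin{enumerate}
\item For every schedule and every $\Delta$, both errors are $O(\LL(J_k)^{3/2}J_k^{-1/2})$ almost surely (a.s.) on $\{V_\infty=\infty\}$. For $a_k$, there is also a bound that holds at all times.
\item If $J_k\to\infty$ and $\tau_k=o(J_k^{1/2}\LL(J_k)^{-3})$ a.s., then $x_k-\Delta=S_k/J_k+o(J_k^{-1/2})$ a.s. For iid intervals with any law, $\E|x_k-\Delta|\sim\sqrt{2/(\pi k\,\E\iota_1)}$.
\item Except at countably many $\Delta$, no estimator converges to $\Delta$ on $\{V_\infty<\infty\}$. No estimator improves on the scale $J_k^{-1/2}$ locally.
\end{enumerate}

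\section{Change rate estimation}\label{sec:main}
We first collect some elementary facts, dropping the crawl index. The functions $g$ and $\iota$ are decreasing, and
\begin{equation}\label{e:facts}
\begin{gathered}
p(x')\le\max\{1,x'/x\}\,p(x),\qquad g(x)\le\tau+1/x,\qquad g(x)q(x)\le1/x,\\
\iota(x)\le x^{-2},\qquad \tau\iota(x)\le6x^{-3},\qquad -\iota'(x)=\iota(x)g(x)\le7x^{-3},\qquad |g'(x)|\le x^{-2}.
\end{gathered}
\end{equation}
The first follows from the concavity of $p$, and the rest from the power series of $e^{v}$ and $\sinh v$. We use Ville's inequality repeatedly: a nonnegative supermartingale started at $1$ ever reaches $e^v$ with probability at most $e^{-v}$.

We also need a waiting time bound. Let $G_j\in\cF_j$ be events with $\phi_j=\P(G_j\mid\cF_{j-1})$. Let $\Phi$ be the sum of the $\phi_j$ up to and including the first $j$ for which $G_j$ occurs, or over all $j$ if none occurs. Then
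\begin{equation}\label{e:wait}
\E\Phi\le1\qquad\text{and}\qquad\P(\Phi>1+v)\le e^{-v}.
\end{equation}
Indeed, $\E\Phi=\P(\bigcup_jG_j)$, and Ville's inequality applies to $\prod_{j\le k}e^{\phi_j}\mathbf 1_{G_j^c}$.

\subsection{Staircase Estimator}
Running a sequential test at each level and shrinking the step at reversals is the idea of the PEST procedure \cite{PEST}; see also \cite{Kesten}. The test in (a) is a version of Lorden's 2-SPRT \cite{Lorden}. Spreading the error probability over geometric scales is standard for time-uniform bounds \cite{Howard}.

These ideas do not suffice here. A few unchanged intervals of length $\tau$ can determine $\Delta$ to within about $1/\tau$, whereas a staircase needs about $\log\tau$ rounds to reach that precision. Moreover, $J_k$ can become very large before any such interval is seen. Rule (b) handles both difficulties. If the floor is far below $\Delta$ on the scale $1/\tau$, then a probe is much more likely to halve the gap than the page is to be unchanged. So the floor rises before much information is lost, and an unchanged page certifies that the floor is already close. Tracking a sum through a random extreme is familiar from sketching \cite{Cohen}; here it lets one number serve all interval lengths at once.

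\begin{theorem}\label{thm:stair}
Consider the staircase estimator under any schedule.
\begin{enumerate}
\item For every $\Delta>0$, a.s.\ on $\{V_\infty=\infty\}$, we have $a_k\le\Delta$ for all large $k$, and
\[
\Delta-a_k=O\big(\LL(J_k)^{3/2}J_k^{-1/2}\big).
\]
\item There is an absolute constant $C$ such that, if $\Delta\le1$, then with probability at least $1-\delta$,
\[
0\le\Delta-a_k\le C\,\frac{\big(\log(1/\delta)+\LL(J_k)\big)^{3/2}}{\sqrt{J_k}}\qquad\text{for all }k\ge1.
\]
\end{enumerate}
\end{theorem}

Given any bound $\Delta\le\Delta_{\max}$, one can change the unit of time so that Statement (2) applies. The only effect is to replace $\LL(J_k)$ by $\LL(\Delta_{\max}^2J_k)$.

\begin{proof}
Here $C$ denotes absolute constants. Let $d_k=\Delta-a_k$. Throughout, $a\ge0$ and $h\le1/4$, and each round multiplies $h$ by at most $3/4$.

\step{Step 1: a single test.}
For a crawl $j$ in a test at $c$ with step $h$, define
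\[
D_j=\frac{q_j\,p_j(h)^2}{8\,p_j(\max\{c,\Delta\}+h)}\le1.
\]
Let $T_m$ be the sum of $D_j$ over test $m$, with $T_m=0$ if that test never starts. We claim that, conditionally on the past at the start of test $m$,
\begin{equation}\label{e:test}
\P(\text{false verdict})\le e^{-L(m)},\qquad \P\big(T_m>1+L(m)/2+v\big)\le e^{-v}\quad(v\ge0).
\end{equation}

If $x<x'$, the ratio $f(x')/f(x)$ is larger at $I=1$ than at $I=0$. Its conditional mean therefore increases with $\Delta$, and it equals $1$ at $\Delta=x$. Hence $A$ is a supermartingale if $\Delta\le c-h$. Likewise, $B$ is one if $\Delta\ge c+h$. This gives the first bound.

For the second, let $\rho(x)=\sqrt{p(x)p(x+h)}+\sqrt{q(x)q(x+h)}$. Since $p(x+h)q(x)-p(x)q(x+h)=q(x)p(h)$,
\[
1-\rho(x)\ge\frac{1-\rho(x)^2}{2}=\frac12\Big(\sqrt{p(x+h)q(x)}-\sqrt{p(x)q(x+h)}\Big)^2\ge\frac{q(x)p(h)^2}{8p(x+h)}.
\]
Suppose $\Delta\ge c$. The conditional mean of $\sqrt{f(c-h)/f(c)}$ decreases with $\Delta$, so it is at most $\rho(c-h)\le1-D$. Suppose instead $\Delta<c$. The variable $\sqrt{f(c+h)/f(c)}$ equals $1+\alpha$ at $I=1$ and $1-\beta$ at $I=0$, for some $\alpha,\beta>0$. One minus its conditional mean is
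\[
q\beta-p\alpha\ge\frac{q}{q(c)}\big(q(c)\beta-p(c)\alpha\big)=\frac{q}{q(c)}\big(1-\rho(c)\big)\ge D.
\]
Thus one of $A^{-1/2}e^{\sum D_j}$ and $B^{-1/2}e^{\sum D_j}$ is a supermartingale. If $T_m>1+L(m)/2+v$, then at some time the test has not stopped and $\sum D_j>L(m)/2+v$. The supermartingale exceeds $e^v$ at that time. This proves \eqref{e:test}.

In particular, $\E T_m\le2+L(m)/2\le L(m)$, also conditionally. For a long crawl we have $p_j(h)\ge1-1/e$, and so
\begin{equation}\label{e:long}
q_j\le21D_j.
\end{equation}

\step{Step 2: false assertions are rare.}
Call a test \emph{faulty} if its verdict, or one of its probes or shortcuts, makes a false assertion. Let $\nu=\lceil\log_2\max\{\Delta,1\}\rceil$. We show that, conditionally on the past at its start,
\begin{equation}\label{e:faulty}
\P(\text{test $m$ is faulty})\le\varepsilon_m:=(23+\nu)\big(\delta/(8m)\big)^3.
\end{equation}
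A long crawl gives a false probe with conditional probability $p_jq_je^{-L(m)}$. By \eqref{e:long}, false probes contribute at most $21L(m)e^{-L(m)}$.

Call crawl $j$ \emph{extreme} if it is long and $d_{j-1}\tau_j\ge4L(m_j)$. Then $\Delta\tau_j\ge4$, so $p_j\ge1/2$. An extreme crawl is a \emph{hit} if $I_j=1$ and $\xi_j>\Delta-d_{j-1}/2$. A hit has conditional probability
\begin{equation}\label{e:hit}
\phi_j=p_jq_j\,e^{d_{j-1}\tau_j/2-L(m_j)}\ge\tfrac12\,q_j\,e^{d_{j-1}\tau_j/4}.
\end{equation}
Say that crawl $j$ has \emph{gap class} $n$ if $2^{-n-1}<d_{j-1}\le2^{-n}$. Necessarily $n\ge-\nu$. The floor does not decrease during a test, so after a hit its gap class does not recur in that test. By \eqref{e:wait}, the sum of $\phi_j$ over the extreme crawls of test $m$ in any one gap class has mean at most $1$.

A false shortcut requires a long crawl with $d_{j-1}\tau_j>R_j$ and $I_j=0$. Such a crawl is extreme. If its gap class is $n$, then $\tau_j>2^n$, so $R_j\ge4L(m+n^+)$. Now \eqref{e:hit} gives $q_j\le2\phi_je^{-L(m+n^+)}$. Altogether, with $v=8m/\delta\ge8$, the probability in \eqref{e:faulty} is at most
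\[
\big(1+21L(m)+2\nu\big)e^{-L(m)}+2\sum_{n\ge0}e^{-L(m+n)}\le\frac{1+84\log v+2\nu}{v^4}+\frac1{3v^3}\le\frac{23+\nu}{v^3}.
\]

\step{Step 3: the estimator corrects itself.}
Call a round \emph{clean} if it has no faulty test. Call it \emph{regular} if, in addition, it starts with $a\le\Delta\le a+4h$.

At the end of a clean round, $u-h<\Delta<u+2h$ and all shortcuts are true. Rule (d) then gives $\Delta\le a+4h$ for the new values of $a$ and $h$. Also, every new value assigned to $a$ in a clean round is at most $\Delta$. It follows that a regular round has no reset, and that a clean round following a regular round is regular. In a regular round starting from the floor $a$, a verdict at $a+5h$ must be \emph{down} and a verdict at $a-h$ must be \emph{up}. Hence
\begin{equation}\label{e:reg}
\text{a regular round has at most four tests, and in it } c\le\Delta+2h \text{ and } 0\le d_{j-1}\le4h.
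\end{equation}

Now work on $\{V_\infty=\infty\}$. By \eqref{e:facts}, $D_j/(p_jq_j)$ is bounded away from zero during any one test. Since $T_m<\infty$ a.s., every test ends. By \eqref{e:faulty}, only finitely many tests are faulty. True verdicts cannot continue in one direction forever, so every round ends, and $h\to0$.

Suppose that $a>\Delta$ after the last round that is not clean. Then $a$ stays fixed until a reset. A reset occurs at the latest when $3h<a-\Delta$, because then $u+2h<\Delta+3h<a$. We conclude that, a.s.\ on $\{V_\infty=\infty\}$, all but finitely many rounds are regular, $m_k\to\infty$, and $a_k\to\Delta$.

\step{Step 4: accounting for the information.}
Say that a long crawl has \emph{length class} $n$ if $2^n\le\tau_j<2^{n+1}$. Consider the following events, for $m\ge1$ and $n\ge0$.
\begin{enumerate}[i.)]
\item $T_m\le2L(m)$.
\item The sum of $\phi_j$ over extreme crawls of gap class $n$, up to and including the first hit among them, is at most $2L(n+1)$.
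\item The sum of $q_j$ over long crawls of length class $n$, up to and including the first with $I_j=0$, is at most $2L(n+1)$.
\end{enumerate}
By \eqref{e:wait} and \eqref{e:test}, their failure probabilities sum to at most $3\sum_me^{-L(m)}\le\delta/2$.

Assume for now that all these events hold and that all rounds are regular. Then the floor never decreases. Fix $k$ with $d:=d_k>0$, and put $\Lambda=L(\log_2(2/d))$. We prove that
\begin{equation}\label{e:key}
J_k\le C\Lambda^3/d^2.
\end{equation}
We have $d\le\min\{\Delta,1\}$, and every round so far has $h\ge d/4$. By \eqref{e:reg}, $m_k\le C\log(2/d)$, and so $L(m_k)\le C\Lambda$. Hence, within each round, the sum of $D_j$ over $j\le k$ is at most $C\Lambda$. A long crawl $j\le k$ that is not extreme satisfies
\begin{equation}\label{e:tau}
\tau_j<4L(m_j)/d_{j-1}\le C\Lambda/d.
\end{equation}
Call such a crawl \emph{late} if an earlier round contains a long crawl of the same length class with $I=0$. Otherwise call it \emph{early}. We split the first $k$ crawls into three groups.

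\emph{Extreme crawls.} By \eqref{e:hit}, $\iota_j\le2\tau_j^2q_j\le C\phi_j/d_{j-1}^2$. A gap class never recurs after its first hit, and the classes visited have $2^n\le1/d$. By ii.), this group contributes at most $C\Lambda\sum_{2^n\le1/d}4^n\le C\Lambda/d^2$.

\emph{Early crawls.} By \eqref{e:tau}, their length classes satisfy $2^n\le C\Lambda/d$, and so $L(n+1)\le C\Lambda$. An early crawl of class $n$ is either counted in iii.), or lies in the round that contains the first long crawl of class $n$ with $I=0$. By iii.) and \eqref{e:long}, the sum of $q_j$ over the early crawls of class $n$ is at most $C\Lambda$. Moreover, $\iota_j\le q_j\tau_j(\tau_j+1/\Delta)\le Cq_j2^n\Lambda/d$. Summing over $n$ gives at most $C\Lambda^3/d^2$.

\emph{All other crawls.} These satisfy $h_j\tau_j\le C\Lambda$. This is clear if the crawl is not long. If it is late, an earlier round had a shortcut at a crawl $i$ with $\tau_j/2<\tau_i<2\tau_j$. Then $4h_j\le R_i/\tau_i$, and $R_i\le C\Lambda$ by \eqref{e:tau}. Now \eqref{e:facts}, \eqref{e:reg} and $d\le\min\{\Delta,4h_j\}$ give
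\[
\frac{\iota_j}{D_j}\le8\,g_j(h_j)^2\,\frac{p_j(\Delta+3h_j)}{p_j}\le8\Big(\tau_j+\frac1{h_j}\Big)^2\Big(1+\frac{3h_j}{\Delta}\Big)\le\frac{C\Lambda^2}{h_jd}.
\]
So a round with step $h$ contributes at most $C\Lambda^3/(hd)$. The steps decrease geometrically and are at least $d/4$, so the total is at most $C\Lambda^3/d^2$. This proves \eqref{e:key}.

\step{Step 5: conclusion.}
Let $\Delta\le1$. Then $\nu=0$ and $\sum_m\varepsilon_m\le\delta/2$. If no test is faulty, all rounds are regular. So \eqref{e:key} holds for all $k$ with probability at least $1-\delta$. Either $d\le J_k^{-1/2}$, or $\Lambda\le C(\log(1/\delta)+\LL(J_k))$. Statement (2) follows in both cases.

For general $\Delta$, only finitely many of the events i.)--iii.) fail, a.s. On $\{V_\infty=\infty\}$, the gap and length classes that can occur at crawl $j$ tend to infinity with $j$, because $d_j\to0$ and $h_j\to0$. By Step 3, we can therefore choose a time $k_0$, at the end of a round, with three properties. All later rounds are regular. All later tests satisfy i.). Every class that occurs after $k_0$ has not occurred up to $k_0$, and satisfies ii.) or iii.), as appropriate.

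The argument for \eqref{e:key} is pathwise and now applies to the crawls after $k_0$, with $m_k\le m_{k_0}+C\log(2/d)$. It gives $d_k^2(J_k-J_{k_0})=O(\Lambda^3)$. Since $J_k\to\infty$, Statement (1) follows.
\end{proof}

\subsection{Scoring Estimator}
The floor is deliberately too low, so it is not efficient. Rule \eqref{e:score} corrects it by a Newton step on the likelihood, in the tradition of one-step and recursive efficient estimators \cite{LeCam,Fabian,ZG22}. Multiplying the recursion for $y_k$ by $H_k$ and summing gives
\begin{equation}\label{e:dec}
H_k(y_k-\Delta)=-\Delta+M_k-\sum_{j\le k}b_j,\qquad M_k=\sum_{j\le k}g_j(z_j)(I_j-p_j),
\end{equation}
where $b_j=g_j(z_j)\big[q_j(\Delta)-q_j(z_j)-q_j'(z_j)(\Delta-z_j)\big]$. By convexity and Taylor's theorem,
\begin{equation}\label{e:bias}
0\le b_j\le\tfrac12\,\tau_j\,\iota_j(\min\{z_j,\Delta\})\,(z_j-\Delta)^2.
\end{equation}
The sign matters. Linearisation errors, however large, can only pull $y_k$ down, and the floor protects $x_k$ on that side.

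\begin{theorem}\label{thm:score}
Consider the scoring estimator, for any $\Delta>0$.
\begin{enumerate}
\item Under any schedule, $|x_k-\Delta|=O\big(\LL(J_k)^{3/2}J_k^{-1/2}\big)$ a.s.\ on $\{V_\infty=\infty\}$.
\item Suppose that, a.s.,
\begin{equation}\label{e:growth}
J_k\to\infty\qquad\text{and}\qquad\tau_k=o\big(J_k^{1/2}\LL(J_k)^{-3}\big).
\end{equation}
Then, a.s.,
\[
x_k-\Delta=\frac{S_k}{J_k}+o\big(J_k^{-1/2}\big)\qquad\text{and}\qquad\limsup_{k\to\infty}\sqrt{\frac{J_k}{2\log\log J_k}}\;|x_k-\Delta|=1.
\]
If also $J_k/n_k\to1$ in probability for some constants $n_k$, then $\sqrt{J_k}(x_k-\Delta)$ converges in law to $N(0,1)$.
\item Suppose the intervals are iid and determined by the seed, with any law on $(0,\infty)$. Let $\bi=\E\iota_1$. Then $\sqrt k(x_k-\Delta)$ converges to $N(0,1/\bi)$ in law and in all moments. In particular,
\[
\E|x_k-\Delta|\sim\sqrt{\frac{2}{\pi k\bi}}\qquad\text{and}\qquad\E(x_k-\Delta)^2\sim\frac1{k\bi}.
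\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement (1).} By Theorem~\ref{thm:stair} and its Step 3, $z_j=a_{j-1}\in[\Delta/2,\Delta]$ for all large $j$. Since $\iota_j(\cdot)$ is decreasing, $H_k\ge J_k-O(1)$. Therefore $\Delta-x_k\le\Delta-a_k+O(\LL(J_k)J_k^{-1/2})$, which is of the required order. In the other direction, \eqref{e:dec} and \eqref{e:bias} give $x_k-\Delta\le M_k^+/H_k$ for large $k$.

Let $M'_k$ be $M_k$ without the terms for which $z_j\notin[\Delta/2,\Delta]$, so that $M_k-M'_k=O(1)$. By \eqref{e:facts}, the increments of $M'$ are at most $2/\Delta$, and their conditional variances are at most $4\iota_j$. Since $e^v\le1+v+v^2$ for $v\le1$, the process $\exp(\theta M'_k-4\theta^2J_k)$ is a supermartingale for $0<\theta\le\Delta/2$. Apply Ville's inequality at level $n^2$ with $\theta=\sqrt{2^{-n}\log n}$. By the Borel--Cantelli lemma, for all large $n$ we have $M'_k\le6\sqrt{2^n\log n}$ whenever $J_k\le2^n$. Thus $M_k^+=O(\sqrt{J_k\LL(J_k)})$, and Statement (1) follows.

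\step{Statement (2).}
For large $j$, we have $p_jq_j=\iota_j/g_j^2\ge\iota_j/J_j$. The sum of these terms diverges, so $V_\infty=\infty$. Also $J_{j-1}/J_j\to1$, because $\iota_j\le\Delta^{-2}$. By Theorem~\ref{thm:stair}, $e_j:=\Delta-z_j$ is eventually nonnegative and is $O(\LL(J_j)^{3/2}J_j^{-1/2})$.

By \eqref{e:facts} and \eqref{e:growth}, eventually $0\le\log(\iota_j(z_j)/\iota_j)\le e_j(\tau_j+2/\Delta)=o(\LL(J_j)^{-3/2})$. Then \eqref{e:bias} gives $b_j=o(\iota_jJ_j^{-1/2})$. Summing,
\[
H_k-J_k=o\big(J_k\LL(J_k)^{-3/2}\big),\qquad\sum_{j\le k}b_j=o\big(J_k^{1/2}\big).
\]
Next, $0\le g_j(z_j)/g_j-1\le e_j/z_j$ for large $j$. So the increments of $M_k-S_k$ have conditional variances $O(\iota_jJ_j^{-3/4})$. After dividing the $j$-th increment by $J_j^{1/4}$, the conditional variances are summable, and the resulting series converges a.s. Kronecker's lemma gives $M_k-S_k=o(J_k^{1/4})$.

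We now use Stout's law of the iterated logarithm \cite{Stout}. Suppose a martingale $X_k$ has total conditional variance $\sigma_k^2\to\infty$ a.s., and its $k$-th increment is bounded in absolute value by a predictable quantity that is $o(\sigma_k/\sqrt{\log\log\sigma_k^2})$ a.s. Then $\limsup X_k/\sqrt{2\sigma_k^2\log\log\sigma_k^2}=1$ a.s. This applies to $\pm S_k$ with $\sigma_k^2=J_k$, because $|s_k|\le\tau_k+1/\Delta$.

Substituting in \eqref{e:dec} gives both almost sure claims with $y_k$ in place of $x_k$. In particular, $|y_k-\Delta|=o(\LL(H_k)/\sqrt{H_k})$. Since eventually $a_k\le\Delta$, we have $x_k=y_k$ for all large $k$.

Finally, suppose $J_k/n_k\to1$ in probability. Then $\max_{j\le k}(\tau_j+1/\Delta)/\sqrt{n_k}\to0$ in probability. So the array $s_j/\sqrt{n_k}$ satisfies the conditional Lindeberg condition, and its total conditional variance tends to $1$ in probability. These are the hypotheses of the martingale central limit theorem \cite[Corollary 3.1]{HH}, which gives the last claim.

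\step{Statement (3).}
The task here is to control the estimator on the rare paths with late faults. Constants may now depend on $\Delta$, $\delta$ and the law of $\tau_1$, but not on $k$.

Let $W$ be the total number of faulty tests, and let $U=\sup_mT_m/L(m)$. By \eqref{e:faulty}, $\E e^{\theta W}\le\prod_m(1+e^\theta\varepsilon_m)<\infty$ for every $\theta>0$. By \eqref{e:test}, $U$ has an exponential tail. We write $\Gamma$ for any variable of the form $C^{W+1}(1+U)^C$, where $C$ may change between occurrences. Every such variable has all moments finite.

Put $\ell=\log^2k$, and fix a compact interval $K\subset(0,\infty)$ with $\P(\tau_1\in K)\ge1/2$. Let $\Omega_k$ be the event on which the following hold.
\begin{enumerate}[i.)]
\item For $j\le k$, we have $E_j\le\ell$, and no crawl with $\tau_j>\ell$ has $I_j=0$ or a false probe.
\item In every block of at least $\ell$ consecutive crawls among the first $k$, at least a quarter have $\tau_j\in K$.
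\item $|J_k-k\bi|\le k^{3/4}$, and each of the finitely many variables $\Gamma$ below is at most $k^{1/8}$.
\end{enumerate}
Condition i.) fails with probability at most $ke^{-\ell}+2ke^{-\Delta\ell}$. With the inequalities of Hoeffding and Markov, we get $\P(\Omega_k^c)=O(k^{-r})$ for every $r$. We claim that on $\Omega_k$, for large $k$,
\begin{equation}\label{e:claim}
m_k\le\Gamma\ell^3,\qquad\sum_{j\le k}(z_j-\Delta)^2\le\Gamma\ell^C,\qquad|a_k-\Delta|\le\Gamma\sqrt{\LL(k)/k}.
\end{equation}
In proving this, we consider only the first $k$ crawls.

\emph{Distances.} Suppose a round with step $h$ starts with $|a-\Delta|=e$. A true verdict moves $c$ closer to $\Delta$ or leaves it within $2h$ of $\Delta$. A false verdict adds at most $h$ to the distance. A false probe has $\Delta<\xi_j\le\ell h$. So all test points and floors of this round, including its final floor, are within $e+(W+3+\ell)h$ of $\Delta$. If $h<1/\ell$, there are no false probes and the term $\ell$ can be dropped. A clean round with step $h$ ends with $|a-\Delta|\le3h$, however it started.

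Now fix a round with step $h$. Let $h'$ be the step of the last clean round before it, or $1/4$ if there is none. At most $W$ rounds lie in between. Every shortcut has $R_j/\tau_j\ge1/\ell$, so a round with step $\eta$ is followed by one with step at least $\min\{3\eta/4,1/(4\ell)\}$. Hence
\[
h\ge(3/4)^{W+1}\min\{h',1/(4\ell)\}\ge h'/(\Gamma\ell).
\]
It follows that all test points and floors of the fixed round are within $\Gamma\ell^2h$ of $\Delta$. Its test points are distinct and $h$ apart, so it has at most $\Gamma\ell^2$ tests. Call the round \emph{fine} if $h'\le1/(4\ell)$. For a fine round, these two bounds improve to $\Gamma h$ and $\Gamma$. Any other round has $h\ge1/(\Gamma\ell)$ and precedes all fine rounds.

\emph{Number of tests.} If $\Gamma\ell^2h\le\Delta/4$, then $c-h\ge\Delta/2$. One crawl then increases $\log A$ by at most $2h/\Delta$, and $\log B$ by at most $h\ell$. So every test completed by time $k$ has $h\ge1/(\Gamma\ell^2k)$. There are thus at most $\Gamma\ell$ rounds. This gives $m_k\le\Gamma\ell^3$ and $L(m_k)\le\Gamma\LL(k)$.

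\emph{Durations.} If $\tau_j\in K$, then $D_j\ge q_jp_j(h_j)^2/8\ge h_j^2/C$. By ii.), a test with step $h$ uses at most $\ell+\Gamma\LL(k)/h^2$ crawls. Each test therefore contributes at most $\Gamma\ell^C$ to $\sum_j(a_{j-1}-\Delta)^2$. Further, $|z_j-\Delta|\le|a_{j-1}-\Delta|+\mathbf 1\{m_j<1/\Delta\}$. The tests with $m<1/\Delta$ have $h\ge1/(C\ell)$, so they use at most $\Gamma\ell^C$ crawls. This proves the second part of \eqref{e:claim}.

The rounds that are not fine use at most $\Gamma\ell^C\le k/2$ crawls in total. So crawl $k$ lies in a fine round. A fine round uses at most $\Gamma\LL(k)/h^2$ crawls, and summing the geometric series gives $k/2\le\Gamma\LL(k)/h_k^2$. Since $|a_k-\Delta|\le\Gamma h_k$, the last part of \eqref{e:claim} follows.

\emph{Moments.} On $\Omega_k$ we have $\min\{z_j,\Delta\}\ge1/(\Gamma\ell^3)$. By \eqref{e:facts}, \eqref{e:bias}, \eqref{e:claim} and the Cauchy--Schwarz inequality, for large $k$,
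\[
\sum_{j\le k}b_j\le k^{1/4},\qquad\sum_{j\le k}\big(g_j(z_j)-g_j\big)^2\le k^{1/4},\qquad|H_k-J_k|\le k^{3/4}.
\]
By Azuma's inequality with predictable bounds, the event $\Omega_k\cap\{|M_k-S_k|>k^{1/4}\}$ has probability at most $2e^{-k^{1/4}/2}$. Remove it from $\Omega_k$. Then \eqref{e:dec} gives, with deterministic implied constants,
\[
y_k-\Delta=\frac{S_k+O(k^{1/4})}{k\bi+O(k^{3/4})}\qquad\text{on }\Omega_k.
\]
The $s_j$ are iid with mean $0$ and variance $\bi$. They have all moments, because $\E(|s_1|^r\mid\tau_1)\le2(\tau_1+1/\Delta)^re^{-\Delta\tau_1}$ is bounded for each $r\ge1$. Hence $\sqrt k(y_k-\Delta)\mathbf 1_{\Omega_k}$ converges to $N(0,1/\bi)$ in law and is bounded in every $L^r$. On $\Omega_k$,
\[
0\le\sqrt k(x_k-y_k)\le\Big(\Gamma\sqrt{\LL(k)}+\sqrt k|y_k-\Delta|-\LL(k)/C\Big)^++\Big(\sqrt k|y_k-\Delta|-\sqrt k\Delta\Big)^+.
\]
Since $(X-v)^+\le X^3/v^2$ for $X\ge0$ and $v>0$, the right side times $\mathbf 1_{\Omega_k}$ tends to $0$ in every $L^r$.

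It remains to treat $\Omega_k^c$. We always have $s_j(z_j)+\iota_j(z_j)z_j\le2/z_j\le2j$ and $a_k\le k+\max_{j\le k}E_j$. Thus $0\le x_k\le3k^2+\max_{j\le k}E_j$. As $\P(\Omega_k^c)$ decays faster than any power of $k$, this event contributes nothing to the limit of any moment.
\end{proof}

\subsection{Limits for Arbitrary Estimators}
For schedules fixed in advance, a condition equivalent to $V_\infty=\infty$ appears in the identifiability lemma of \cite{Upadhyay}. The next result covers adaptive schedules. Its proof uses standard changes of measure: an argument in the style of Kakutani \cite{Kakutani}, and Le Cam's two-point method.

\begin{theorem}\label{thm:lower}
Fix a schedule and any $\cF_k$-measurable estimates $\tilde x_k$.
\begin{enumerate}
\item For all but countably many $\Delta$, we have $\P_\Delta(\tilde x_k\to\Delta,\ V_\infty<\infty)=0$.
\item Fix $\Delta$ and $n>0$. Let $\kappa$ be a stopping time with $\kappa<\infty$ and $J_\kappa\le n$, $\P_\Delta$-a.s. Then, for at least one $\theta\in\{\Delta,\Delta+1/(2\sqrt n)\}$,
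\[
\P_\theta\big(|\tilde x_\kappa-\theta|\ge1/(4\sqrt n)\big)\ge1/3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\Delta'>\Delta$, let $r_j=f_j(\Delta')/f_j(\Delta)$ and $Z_k=\prod_{j\le k}r_j$. Under $\P_\Delta$, the variable $r_j$ has conditional mean $1$ and conditional variance
\begin{equation}\label{e:chi}
\frac{q_j\,p_j(\Delta'-\Delta)^2}{p_j}\le\min\big\{(\Delta'/\Delta)^2p_jq_j,\ (\Delta'-\Delta)^2\iota_j\big\}.
\end{equation}

Take $\Delta'$ to be an integer. On $\{V_\infty<\infty\}$, both $\sum(r_j-1)$ and $\sum(r_j-1)^2$ converge a.s., so $Z_\infty>0$ there. By the Lebesgue decomposition, $\P_{\Delta'}(G)\ge\E_\Delta[Z_\infty\mathbf 1_G]$ for all $G\in\cF_\infty$. So, if the probability in Statement (1) is positive, then $\P_{\Delta'}(\tilde x_k\to\Delta)>0$. The events $\{\tilde x_k\to\Delta\}$ are disjoint for different $\Delta$. Each integer $\Delta'$ therefore allows only countably many such $\Delta$.

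Now take $\Delta'=\Delta+1/(2\sqrt n)$. By \eqref{e:chi}, $Z_k^2e^{-J_k/(4n)}$ is a supermartingale, so $\E_\Delta Z_{\min\{k,\kappa\}}^2\le e^{1/4}$. Hence $Z_\kappa$ is the density of $\P_{\Delta'}$ with respect to $\P_\Delta$ on $\cF_\kappa$. Their total variation distance is at most $\frac12\sqrt{e^{1/4}-1}<1/3$. The two events $\{|\tilde x_\kappa-\theta|<1/(4\sqrt n)\}$ are disjoint, so the two error probabilities sum to more than $2/3$.
\end{proof}

\subsection{Comparison with Existing Estimators}
The LLN estimator of \cite{APT20} is $\lambda\hat I_k/(k+\alpha_k-\hat I_k)$, where $\lambda$ is the crawl rate, $\hat I_k=\sum_{j\le k}I_j$, and $0<\alpha_k=o(k)$. It does need Poisson crawling: for equally spaced crawls at the same rate, its limit is $\lambda(e^{\Delta/\lambda}-1)$. Under Poisson crawling, with $\alpha_k=o(\sqrt k)$, the delta method shows that it is asymptotically normal with variance $\sigma^2/k$, where $\sigma^2=\Delta(\Delta+\lambda)^2/\lambda$. This is also the Cram\'er--Rao bound when only the indicators are used, as in the SA and momentum estimators \cite{APT20,APT22}.

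Expanding $1/(e^{\Delta\tau}-1)$ in a geometric series gives $\bi=2\lambda\sum_{n\ge1}(\lambda+n\Delta)^{-3}$. The ratio of the LLN variance to ours is therefore
\begin{equation}\label{e:ratio}
\sigma^2\bi=2\Delta(\Delta+\lambda)^2\sum_{n\ge1}\frac1{(\lambda+n\Delta)^3}>2\Delta(\Delta+\lambda)^2\int_1^\infty\frac{dv}{(\lambda+v\Delta)^3}=1.
\end{equation}
By Theorem~\ref{thm:score} and Fatou's lemma, the scoring estimator has a strictly smaller leading constant in its expected error, for every $\Delta$ and $\lambda$.

Next consider the MM estimator. For intervals fixed in advance and a known range for $\Delta$ with upper end $\Delta_{\max}$, it is shown in \cite{Upadhyay} that its error at a fixed $k$ is, with probability at least $1-\delta$, at most
\begin{equation}\label{e:MM}
\Big(\frac1k\sum_{j\le k}\tau_je^{-\Delta_{\max}\tau_j}\Big)^{-1}\sqrt{\frac{\log(2/\delta)}{2k}}.
\end{equation}
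Theorem~\ref{thm:stair} allows adaptive intervals, holds for all $k$ at once, and depends on $\Delta_{\max}$ only through an iterated logarithm. Section~\ref{sec:ex} shows that the gain can be a power of $k$.

Neither the MLE nor the MM estimator satisfies the error bound in Statement (2) of Theorem~\ref{thm:stair}. Take $\Delta=1/2$ and $k=\lceil e^{t/2}/t\rceil$ intervals of length $t$, and let $t\to\infty$. Then $J_k\sim t$, yet with probability tending to one every crawl finds a change. Both estimators are then infinite, or equal to $1$ if clipped to $[0,1]$. The error bound for $a_k$ tends to zero.

Finally, efficient recursive estimation from iid data is classical \cite{Fabian}. Under feedback, Zhang and Guo \cite{ZG22} obtain squared error $O(\log\lambda_{\max}/\lambda_{\min})$ a.s., in terms of the extreme eigenvalues of the design matrix, and also prove asymptotic normality. They assume bounded regressors, a known compact parameter set, and a mean response whose slope is bounded away from zero. Mean square efficiency is obtained in \cite{ZG23}, and a projection-free efficient method under bounded persistent excitation in \cite{PF26}. These works handle vector parameters, which we do not. The Newton correction we use is of the same kind as theirs. The new element is the rate in terms of the true Fisher information with no restriction on the design, on which our efficiency result for unbounded intervals rests.

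\section{Examples}\label{sec:ex}
The figures below are computed from the formulas above; we report no simulations.

\subsection*{Example 1: Poisson crawling}
For $\Delta=5$ and $\lambda=3$, the values in the first experiment of \cite{APT20}, the ratio \eqref{e:ratio} is about $1.80$. So the LLN estimator asymptotically needs $80\%$ more crawls for the same accuracy. As $\Delta/\lambda\to\infty$, the ratio tends to $2\zeta(3)\approx2.40$.

\subsection*{Example 2: Crawl rates updated from the estimates}
Suppose that after each visit the crawler chooses a rate $\lambda_k\in[\lambda_-,\lambda_+]\subset(0,\infty)$ from everything it has seen. For instance, it may clip the output of the algorithm of \cite{Azar} run on its current estimates. It then waits $\tau_k=E'_k/\lambda_k$, where the $E'_k$ are iid standard exponentials. A.s., $\tau_k=O(\log k)$, and a positive fraction of the $E'_k$ lie in $[1,2]$, so $J_k\asymp k$. Thus \eqref{e:growth} holds, whether or not the rates converge.

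\subsection*{Example 3: Shrinking and growing intervals}
If $\tau_k=k^{-\gamma}$ with $0<\gamma<1$, then $J_k\sim k^{1-\gamma}/((1-\gamma)\Delta)$. The scoring estimator is asymptotically normal at the scale $k^{(\gamma-1)/2}$. The bound \eqref{e:MM} has order $k^{\gamma-1/2}$ and does not vanish for $\gamma\ge1/2$.

If $\tau_k=\gamma\log(k+1)$ with $\gamma>0$, then $V_\infty=\infty$ exactly when $\gamma\Delta\le1$. We have $J_k\asymp k^{1-\gamma\Delta}\log^2k$ for $\gamma\Delta<1$, and $J_k\asymp\log^3k$ for $\gamma\Delta=1$. Condition \eqref{e:growth} holds in both cases. So the scoring estimator is efficient on this whole range, including its boundary.

\section{Conclusion and Future work}\label{sec:conc}
Online estimation of a change rate does not require Poisson crawling. With constant memory, one can converge under every schedule that permits it, come within iterated logarithms of the information bound, and be efficient unless single intervals grow almost as fast as $\sqrt{J_k}$.

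We do not know whether the exponent $3/2$ in Theorem~\ref{thm:stair} can be lowered to $1/2$ with constant memory, or whether the randomisation in rule (b) is necessary. We have also not optimised the constants, which will matter for small samples.

\begin{thebibliography}{99}
\bibitem{APT20} K. Avrachenkov, K. Patil and G. Thoppe. Change rate estimation and optimal freshness in web page crawling. \emph{VALUETOOLS}, 2020. arXiv:2004.02167.
\bibitem{APT22} K. Avrachenkov, K. Patil and G. Thoppe. Online algorithms for estimating change rates of web pages. \emph{Performance Evaluation}, 2022. arXiv:2009.08142.
\bibitem{Azar} Y. Azar, E. Horvitz, E. Lubetzky, Y. Peres and D. Shahaf. Tractable near-optimal policies for crawling. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
\bibitem{Cho} J. Cho and H. Garcia-Molina. Estimating frequency of change. \emph{ACM Trans. Internet Technol.} 3, 2003.
\bibitem{Cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.} 55, 1997.
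\bibitem{Fabian} V. Fabian. On asymptotically efficient recursive estimation. \emph{Ann. Statist.} 6, 1978.
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 2021.
\bibitem{Kakutani} S. Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 1948.
\bibitem{Kesten} H. Kesten. Accelerated stochastic approximation. \emph{Ann. Math. Statist.} 29, 1958.
\bibitem{LeCam} L. Le Cam. On the asymptotic theory of estimation and testing hypotheses. \emph{Proc. Third Berkeley Symp.}, 1956.
\bibitem{Lorden} G. Lorden. 2-SPRT's and the modified Kiefer--Weiss problem of minimizing an expected sample size. \emph{Ann. Statist.} 4, 1976.
\bibitem{Stout} W. F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete} 15, 1970.
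\bibitem{PEST} M. M. Taylor and C. D. Creelman. PEST: Efficient estimates on probability functions. \emph{J. Acoust. Soc. Am.} 41, 1967.
\bibitem{Upadhyay} U. Upadhyay, R. Busa-Fekete, W. Kot{\l}owski, D. P\'al and B. Sz\"or\'enyi. Learning to crawl. \emph{AAAI}, 2020. arXiv:1905.12781.
\bibitem{ZG22} L. Zhang and L. Guo. Adaptive identification with guaranteed performance under saturated-observation and non-persistent excitation. arXiv:2207.02422, 2022.
\bibitem{ZG23} L. Zhang and L. Guo. Asymptotically efficient adaptive identification under saturated output observation. arXiv:2309.09454, 2023.
\bibitem{PF26} Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214, 2026.
\end{thebibliography}
\end{document}
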